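\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Tbb}{\mathbb T}
\newcommand{\Dbb}{\mathbb D}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\sbf}{\mathbf s}
\newcommand{\xb}{\mathbf x}
\newcommand{\yb}{\mathbf y}
\newcommand{\wb}{\mathbf w}
\newcommand{\bb}{\mathbf b}
\newcommand{\db}{\mathbf d}
\newcommand{\eb}{\mathbf e}
\newcommand{\vb}{\mathbf v}
\newcommand{\psib}{\boldsymbol\psi}
\newcommand{\dd}{\,\mathrm d}

\title{Line Spectral Analysis Using a Self-Tuning G-Filter:\\
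Atomic Norm Minimization Without a Resolution Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atomic norm minimization (ANM) can fail to separate close spectral lines even when there is no noise. One remedy is to process the data with Georgiou's filter bank (G-filter), designed from prior knowledge of the frequencies. Another is to reweight the norm iteratively, which needs no prior knowledge but has lacked a global guarantee. In this paper, we treat the filter as an optimization variable next to the spectrum, and we prove that the resulting nonconvex problem has no resolution limit. For every sum of $m$ complex sinusoids and every record of $L\geq Cm^3$ samples, the true spectrum is the only local minimizer. Alternating between ANM and a convex retuning of the filter divides the objective by at least four in each round, from any starting point. After a number of rounds that is logarithmic in the inverse separation and in the dynamic range, one further ANM returns the spectrum exactly. The tuning is stable under noise. Two counterexamples complete the picture. The established reweighted ANM, started from the ANM solution with a small constant regularization parameter, stays trapped forever on a three-tone signal, for every odd $L\geq5$. Our own problem can have false local minimizers when $L$ is below $m^2$ by a logarithmic factor.
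\end{abstract}

\noindent\emph{Key words:} Line spectral analysis, frequency estimation, G-filter, reweighted atomic norm minimization, global convergence, Blaschke product.

\section{Introduction}\label{sec:intro}

Finding the frequencies of a few sinusoids from a finite record is a basic task in signal processing, and the ability to tell close frequencies apart is a main criterion by which estimators are judged \citep{StoicaMoses}. Atomic norm minimization (ANM) turns this task into a convex program \citep{Candes2014,Tang2013}. From $L$ noiseless samples, ANM recovers the spectrum whenever the lines are separated by a suitable multiple of $1/L$ \citep{Candes2014,FG2016}. A separation of that order is also necessary in the worst case \citep{Duval2015,DaCosta2018}. This \emph{resolution limit} belongs to the method and not to the data, since Prony's algebraic procedure needs no separation in the absence of noise.

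The limit can be moved by weighting the frequencies unequally. The G-filter of \citet{Georgiou2000} is a tunable filter bank that emphasizes a chosen band, and its poles can be placed according to prior knowledge \citep{Amini2006,Karlsson2013}. \citet{ZhuTang} built an arbitrary G-filter into ANM, so that the gain of the filter becomes the weight of the norm; see \citet{TangZhu} for several output vectors. Their open questions include the resolution limit of this method and the optimal design of the filter. Weights derived from prior knowledge were also used by \citet{Mishra2015}. The result closest to ours is due to \citet{Yang2024}, who showed that weighted ANM needs no separation if the weight is already adapted to the signal subspace.

It is natural to ask whether ANM can find such a weight by itself. This is the aim of the reweighted ANM (RAM) of \citet{YangXie}, which follows reweighted $\ell_1$ minimization \citep{CWB2008} and the log-det heuristic \citep{Fazel2003}. RAM improves the resolution in simulations. However, it is a descent method for a nonconvex objective, and below the resolution limit it starts from a wrong spectrum. To our knowledge, no scheme of this kind has been proved to reach the correct one.

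The contributions of this paper are as follows. We minimize the atomic norm jointly over the spectrum and a family of G-filters. If $L$ exceeds a constant times the cube of the number of sinusoids, this problem has no false local minimizer and alternating minimization converges geometrically (Theorem~\ref{thm:main}). It yields exact recovery after logarithmically many convex programs (Theorem~\ref{thm:exact}), and the tuning is stable under noise (Theorem~\ref{thm:noisy}). Nothing is assumed about the frequencies or the amplitudes. We also show that RAM does not have this property (Proposition~\ref{prop:RAM}), and that the exponent three cannot be lowered below two for our problem (Proposition~\ref{prop:short}). The constants are large, so these results describe what reweighting can achieve in principle and do not prescribe practical parameters.

The main new tool is a division lemma for trigonometric polynomials whose constant does not depend on the divisor (Lemma~\ref{lem:division}). Several other ingredients are borrowed. The normalization of the filter is the change of density of \citet{Lewis1978}. The Christoffel function of the signal subspace was used for a different purpose by \citet{Ostrovskii}. The appendix relies on a polynomial of \citet{Halasz1983} and on the classical expansion in powers of a rational function \citep{Walsh}.

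Sec.~\ref{sec:prob} fixes the signal model, and Sec.~\ref{sec:filter} introduces the self-tuning G-filter. The key inequality is proved in Sec.~\ref{sec:division}. Global convergence is treated in Sec.~\ref{sec:noiseless}, the dual certificate in Sec.~\ref{sec:dual}, and noise in Sec.~\ref{sec:noisy}. Sec.~\ref{sec:counter} contains the counterexamples, and Sec.~\ref{sec:concl} closes with open questions.

\subsection{Notation}

\begin{itemize}
\item $\Dbb$ is the open unit disc and $\Tbb$ is the unit circle. Functions and measures of $\theta\in(-\pi,\pi]$ are identified with those of $z=e^{i\theta}\in\Tbb$.
\item $\sigma$ is the Lebesgue measure on $\Tbb$ of total mass one.
\item $|\mu|$ is the variation of a complex measure $\mu$, and $\|\mu\|:=|\mu|(\Tbb)$.
\item $\Tcal_d$ is the complex span of $z^{-d},\dots,z^d$.
\item $\|\cdot\|$ is the Euclidean norm on vectors, $\|\cdot\|_F$ is the Frobenius norm, and $^\dagger$ is the pseudoinverse. Matrix inequalities refer to the positive semidefinite order.
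\item For a polynomial $\chi$ of degree $h$, we write $\chi^\sharp(z):=z^h\overline{\chi(1/\bar z)}$.
\item A function on $\Tbb$ is called \emph{analytic} if it extends holomorphically to a neighborhood of $\overline\Dbb$.
\end{itemize}

\section{Frequency estimation problem}\label{sec:prob}

We observe $L=2N+1$ samples of $m\geq1$ complex sinusoids (cisoids) in noise,
\begin{equation}\label{model}
y(t)=s(t)+w(t),\qquad s(t)=\sum_{l=1}^m a_lz_l^{\,t},\qquad t=-N,\dots,N,
\end{equation}
where the points $z_l=e^{i\theta_l}$ are distinct and $a_l\neq0$. If the record has even length, one sample is dropped. Put
\[
G_0(z):=[z^{-N}\ \cdots\ z^N]^\top,\qquad \Fcal\mu:=\int G_0\dd\mu,\qquad \mu_\star:=\sum_{l=1}^m a_l\delta_{z_l}.
\]
In vector form, \eqref{model} reads $\yb=\sbf+\wb$ with $\sbf=\Fcal\mu_\star$. Two facts will be used repeatedly. First, $\Fcal\mu=\sbf$ if and only if $\int f\dd\mu=\int f\dd\mu_\star$ for all $f\in\Tcal_N$. Second, the vectors $G_0(z)$ at any $L$ distinct points are linearly independent.

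Let $\Delta:=\min_{l\neq l'}|z_l-z_{l'}|$, with $\Delta:=2$ if $m=1$. This number enters our bounds, but it is arbitrary and unknown to the algorithm.

\section{The G-filter as an optimization variable}\label{sec:filter}

A G-filter is a stable and reachable system $\xb(t)=A\xb(t-1)+\bb y(t)$, with transfer function $G(z)=(I-z^{-1}A)^{-1}\bb$. The atomic norm of an output vector $\xb$ is the least value of $\sum_l|c_l|\,\|G(\zeta_l)\|$ over all decompositions $\xb=\sum_lc_lG(\zeta_l)$ with $\zeta_l\in\Tbb$. It can be computed, together with an optimal decomposition, by semidefinite programming \citep[Theorem~2]{ZhuTang}.

We use the delay filter bank of size $L$ after an invertible change of state coordinates $S$. Its matrix $A$ is nilpotent, so the last output $\xb=S\yb$ has no transient. Its \emph{gain} is $g=\|SG_0\|$. Every strictly positive $g$ with $g^2\in\Tcal_{2N}$ is such a gain. Indeed, for small $\delta>0$ the Fej\'er--Riesz theorem gives $g^2-\delta L=|\vb^*G_0|^2$, and we can take $S=(\vb\vb^*+\delta I)^{1/2}$. The atomic norm of $S\sbf$ is then
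\begin{equation}\label{norm}
\|\sbf\|_g:=\min_{\Fcal\mu=\sbf}\int g\dd|\mu|
=\max\Big\{\Big|\int f\dd\mu_\star\Big| : f\in\Tcal_N,\ |f|\leq g\text{ on }\Tbb\Big\},
\end{equation}
where the equality is the duality between a norm and its dual norm.

Fix integers $r\geq2$ and $k\geq1$ with $kh\leq N$, where $h:=r-1$. For a positive definite $r\times r$ matrix $W$, define
\[
K_W:=\psib^*W\psib\in\Tcal_h,\qquad \psib(z):=[1\ z\ \cdots\ z^h]^\top .
\]
Then $K_W^k$ is the gain of a G-filter. By the Fej\'er--Riesz theorem,
\begin{equation}\label{factor}
K_W=c\,|\chi|^2,\qquad \chi(z)=\prod_{l=1}^h(z-p_l),\qquad p_l\in\Dbb,\qquad c=\exp\int\log K_W\dd\sigma .
\end{equation}
We call $p_1,\dots,p_h$ the \emph{notches} of $W$.

In the noiseless case, we choose the filter and the spectrum together:
\begin{equation}\label{joint}
\underset{\mu,\ W>0}{\text{minimize}}\ \int K_W^k\dd|\mu|
\qquad\text{subject to}\quad \Fcal\mu=\yb,\quad \det W\geq1 .
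\end{equation}
This problem is convex in $\mu$ and in $W$ separately, but not jointly. For a finite nonnegative measure $\tau$, let
\begin{equation}\label{Phi}
\Phi(\tau):=\inf_{W>0,\ \det W\geq1}\int K_W^k\dd\tau .
\end{equation}
Thus \eqref{joint} minimizes $\Phi(|\mu|)$, and $\Phi$ is a concave function of $\tau$. The following lemma is essentially due to \citet{Lewis1978}.

\begin{lemma}\label{lem:lewis}
If the support of $\tau$ has fewer than $r$ points, then $\Phi(\tau)=0$. Otherwise $\Phi(\tau)>0$, the problem \eqref{Phi} has a unique minimizer $W$, and this minimizer satisfies $\det W=1$ and
\begin{equation}\label{isotropy}
\int K_W^{k-1}\,W^{1/2}\psib\psib^*W^{1/2}\dd\tau=\frac{\Phi(\tau)}{r}\,I .
\end{equation}
\end{lemma}

\begin{proof}
In the first case, the vectors $\psib(z)$ on the support span a proper subspace. We can make $W$ arbitrarily small on that subspace and restore $\det W=1$ on its orthogonal complement.

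In the second case, $T:=\int\psib\psib^*\dd\tau>0$, and Jensen's inequality gives
\begin{equation}\label{coercive}
\int K_W^k\dd\tau\geq\|\tau\|^{1-k}(\tr WT)^k .
\end{equation}
Hence the infimum is attained and positive. Homogeneity forces $\det W=1$. The midpoint of two different minimizers would be a minimizer with determinant larger than one, so $W$ is unique. The Lagrange condition reads $\int K_W^{k-1}\psib\psib^*\dd\tau=\kappa W^{-1}$. Multiplying by $W$ and taking the trace gives $\kappa=\Phi(\tau)/r$.
\end{proof}

The \emph{self-tuning G-filter} is alternating minimization for \eqref{joint}. Start from any $W_0>0$ with $\det W_0=1$, and repeat the following steps for $j=0,1,2,\dots$
\begin{enumerate}
\item (ANM) Let $\mu_j$ be any minimizer of $\int K_{W_j}^k\dd|\mu|$ subject to $\Fcal\mu=\yb$. If the support of $\mu_j$ has fewer than $r$ points, stop.
\item (Retuning) Let $W_{j+1}$ be the minimizer in \eqref{Phi} for $\tau=|\mu_j|$.
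\end{enumerate}
Both steps are convex programs, and we assume that they are solved exactly. For $W_0=I$, the first step is the standard ANM. The retuning step sees only the locations and the moduli of the estimated lines.

In Secs.~\ref{sec:division}--\ref{sec:noisy} we assume that
\begin{equation}\label{params}
r\geq36m,\qquad k\geq230r^2,\qquad N\geq kr .
\end{equation}
Such $r$ and $k$ exist once $L\geq Cm^3$ with an absolute constant $C$. Only an upper bound on $m$ is needed to choose them.

\begin{remark}
The transfer function of any G-filter of size $n$ is an invertible matrix times $[z\ \cdots\ z^n]^\top/\det(zI-A)$, see the appendix of \citet{ZhuTang}. One steady-state output vector is therefore equivalent to $n$ samples of cisoids with the same frequencies. Our noiseless results apply to such a vector with $L=n$.
\end{remark}

\section{Division by the gain}\label{sec:division}

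If $|f|\leq K^k$, then $|f/K|\leq K^{k-1}$, but $f/K$ is usually not a trigonometric polynomial. The next lemma replaces it by one with the same values at the true frequencies. The constant is independent of $K$ and of the frequencies. This matters because the notches will approach the circle, and the frequencies may be arbitrarily close.

\begin{lemma}\label{lem:division}
Let $K=K_W$ with $W>0$, and let $f\in\Tcal_N$ satisfy $|f|\leq K^k$ on $\Tbb$. Then there is $\tilde f\in\Tcal_{N-h}$ such that
\[
|\tilde f|\leq9K^{k-1}\ \text{on }\Tbb,\qquad K(z_l)\tilde f(z_l)=f(z_l),\quad l=1,\dots,m .
\]
\end{lemma}

\begin{proof}
With $\chi$ from \eqref{factor}, let $B:=\chi/\chi^\sharp$. This is a Blaschke product of degree $h$, and on $\Tbb$ we have
\begin{equation}\label{KB}
K=c\,z^{-h}B\,(\chi^\sharp)^2 .
\end{equation}
Put $u:=f/K^k$ and $n:=N-kh\geq0$. By \eqref{KB}, the functions
\[
v_1:=z^nB^ku=\frac{z^Nf}{c^k(\chi^\sharp)^{2k}},\qquad
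v_2:=z^nB^k\bar u=\frac{z^N\bar f}{c^k(\chi^\sharp)^{2k}}
\]
are analytic and bounded by one. Let $F_1$ and $F_2$ be the functions that Lemma~\ref{lem:aux} in the appendix assigns to $v_1$ and $v_2$. On $\Tbb$, define
\[
\tilde u:=u-z^{-n}B^{-k}F_1-z^nB^k\overline{F_2},\qquad \tilde f:=K^{k-1}\tilde u .
\]
Properties (i) and (ii) of that lemma give $|\tilde u|\leq9$ and $\tilde u(z_l)=u(z_l)$. It remains to prove that $\tilde f\in\Tcal_{N-h}$.

We have
\[
z^nB^{k-1}\tilde u=\frac{v_1-F_1}{B}-z^{2n}B^{2k-1}\overline{F_2},\qquad
z^nB^{k-1}\overline{\tilde u}=\frac{v_2-F_2}{B}-z^{2n}B^{2k-1}\overline{F_1}.
\]
Since $2k-1\geq456r^2+1$, both right-hand sides are analytic by properties (iii) and (iv). Multiply them by $c^{k-1}(\chi^\sharp)^{2k-2}$ and use \eqref{KB}. It follows that $z^{N-h}\tilde f$ and $z^{N-h}\overline{\tilde f}$ are analytic. Hence the Fourier coefficients of $\tilde f$ vanish outside $[-(N-h),N-h]$.
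\end{proof}

Now suppose that the filter has been tuned to any spectrum that explains the signal. We show that the signal then has a much cheaper explanation.

\begin{proposition}\label{prop:key}
Let $\Fcal\mu=\sbf$ and $|\mu|\leq\tau$, where the support of $\tau$ has at least $r$ points. If $W$ is the minimizer in \eqref{Phi}, then
\[
\|\sbf\|_{K_W^k}\leq\frac{9m}{r}\,\Phi(\tau)\leq\frac14\,\Phi(\tau).
\]
\end{proposition}

\begin{proof}
Write $K=K_W$. Let $\Pi$ be the orthogonal projection onto the span of the vectors $W^{1/2}\psib(z_l)$, $l=1,\dots,m$, and put
\[
J:=\|\Pi W^{1/2}\psib\|^2\in\Tcal_h .
\]
Then $J\geq0$ and $J(z_l)=K(z_l)$. Multiplying \eqref{isotropy} by $\Pi$ and taking the trace gives
\begin{equation}\label{Jmass}
\int K^{k-1}J\dd\tau=\frac{\tr\Pi}{r}\,\Phi(\tau)\leq\frac mr\,\Phi(\tau).
\end{equation}
Take any $f\in\Tcal_N$ with $|f|\leq K^k$, and let $\tilde f$ be as in Lemma~\ref{lem:division}. The product $\tilde fJ$ lies in $\Tcal_N$ and agrees with $f$ at every $z_l$. Therefore
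\[
\Big|\int f\dd\mu_\star\Big|=\Big|\int\tilde fJ\dd\mu_\star\Big|=\Big|\int\tilde fJ\dd\mu\Big|\leq9\int K^{k-1}J\dd\tau .
\]
The claim follows from \eqref{Jmass} and \eqref{norm}.
\end{proof}

A small objective forces a notch near every true frequency.

\begin{lemma}\label{lem:notch}
Let $\Fcal\mu=\sbf$, $|\mu|\leq\tau$ and $W>0$. Put $E:=\int K_W^k\dd\tau\big/\max_\Tbb K_W^k$. Then for each $l$, some notch $p$ of $W$ satisfies
\[
|z_l-p|\leq2\left[\Big(\frac2\Delta\Big)^{m-1}\frac{E}{|a_l|}\right]^{1/(2kh)} .
\]
\end{lemma}

\begin{proof}
The polynomial $q(z):=\prod_{l'\neq l}(z-z_{l'})/(z_l-z_{l'})$ is bounded by $(2/\Delta)^{m-1}$ on $\Tbb$. Since $kh+m\leq N$, we have $qK_W^k\in\Tcal_N$, and hence
\[
|a_l|K_W(z_l)^k=\Big|\int qK_W^k\dd\mu\Big|\leq(2/\Delta)^{m-1}E\,\max_\Tbb K_W^k .
\]
If $p$ is the notch nearest to $z_l$, then \eqref{factor} gives $K_W(z_l)\geq c|z_l-p|^{2h}$ and $\max K_W\leq c\,2^{2h}$.
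\end{proof}

\section{Global convergence: the noiseless case}\label{sec:noiseless}

In this section and the next one, $\yb=\sbf$. A measure $\mu$ is called \emph{feasible} if $\Fcal\mu=\sbf$.

\begin{theorem}\label{thm:main}
Assume \eqref{params}. For arbitrary frequencies and amplitudes, the following statements hold.
\begin{enumerate}
\item $\Phi(|\mu_\star|)=0$. For every other feasible $\mu$ we have $\Phi(|\mu|)>0$, and there is a feasible $\mu'$ such that
\begin{equation}\label{descent}
\Phi\big(|(1-t)\mu+t\mu'|\big)\leq\big(1-\tfrac34t\big)\,\Phi(|\mu|),\qquad0\leq t\leq1 .
\end{equation}
In particular, $\mu_\star$ is the only local minimizer of $\Phi(|\cdot|)$ on the feasible set.
\item If the self-tuning G-filter stops, it returns $\mu_\star$. Until then,
\[
\Phi(|\mu_j|)\leq4^{-j}\,\Phi(|\mu_0|).
\]
\item Let $E_0:=r^{-k}\Phi(|\mu_0|)$, which is at most $\|\mu_\star\|$ if $W_0=I$. If round $j$ does not stop, then each $z_l$ is within distance
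\[
2\left[\Big(\frac2\Delta\Big)^{m-1}\frac{4^{-j}E_0}{|a_l|}\right]^{1/(2kh)}
\]
of a notch of $W_{j+1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $m<r$, Lemma~\ref{lem:lewis} gives $\Phi(|\mu_\star|)=0$. Suppose that a feasible $\mu$ has fewer than $r$ support points. Then $\mu-\mu_\star$ has fewer than $r+m\leq L$ support points and is annihilated by $\Fcal$, so $\mu=\mu_\star$. This proves the first claim of (2), and it shows that $\Phi(|\mu|)>0$ for every feasible $\mu\neq\mu_\star$.

For such a $\mu$, let $W$ be the minimizer in \eqref{Phi} for $\tau=|\mu|$. Let $\mu'$ be any solution of ANM with gain $K_W^k$. By Proposition~\ref{prop:key},
\[
\Phi\big(|(1-t)\mu+t\mu'|\big)\leq(1-t)\int K_W^k\dd|\mu|+t\int K_W^k\dd|\mu'|\leq\Big(1-t+\frac t4\Big)\Phi(|\mu|).
\]
This is \eqref{descent}. Taking $\mu=\mu_j$, $\mu'=\mu_{j+1}$ and $t=1$ completes the proof of (2).

For (3), notice that $\max K_W\geq\int K_W\dd\sigma=\tr W\geq r$ whenever $\det W=1$. So Lemma~\ref{lem:notch} applies to $\tau=|\mu_j|$ and $W_{j+1}$ with $E\leq r^{-k}\Phi(|\mu_j|)\leq4^{-j}E_0$. Finally, $K_I=r$, so $W_0=I$ gives $\Phi(|\mu_0|)\leq r^k\|\mu_0\|\leq r^k\|\mu_\star\|$.
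\end{proof}

\section{Dual certificate and exact recovery}\label{sec:dual}

Theorem~\ref{thm:main} does not identify which of the $h$ notches belong to true frequencies, and it does not say that the iteration stops. Both points are dealt with by one more ANM, in which the notches are pulled slightly toward the origin. Let $p_1,\dots,p_h$ be the notches of $W_{j+1}$, and define the gain
\begin{equation}\label{readout}
g_j(z):=\prod_{l=1}^h\big|z-(1-\delta_j)p_l\big|^{2k},\qquad\delta_j:=2^{-j/(2kh)} .
\end{equation}
This definition involves no unknown quantity.

\begin{theorem}[Exact recovery]\label{thm:exact}
Assume \eqref{params} and let $W_0=I$. Put $D:=(2/\Delta)^{m-1}\|\mu_\star\|/\min_l|a_l|$, and let
\begin{equation}\label{rounds}
j\geq2kh\log_2\frac{64\sqrt m}{\Delta}+\log_2D .
\end{equation}
Then either the iteration has returned $\mu_\star$ by round $j$, or $\mu_\star$ is the unique solution of ANM with gain $g_j$.
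\end{theorem}

\begin{proof}
Suppose that the iteration has not stopped, and write $\delta=\delta_j$. By \eqref{rounds},
\[
\delta\leq\frac{\Delta}{64\sqrt m}\,D^{-1/(2kh)},
\]
where $D\geq1$ and $\Delta\leq2$. By Theorem~\ref{thm:main}(3), each $z_l$ is within $2D^{1/(2kh)}\delta^2\leq\delta/16$ of a notch. These $m$ notches are distinct because $\delta<\Delta$. We number them $p_1,\dots,p_m$.

On $\Tbb$, the functions $\lambda_l(z):=\delta^2/|z-(1-\delta)p_l|^2$, $l=1,\dots,m$, take values in $[0,1]$. Since $|z_l-(1-\delta)p_l|\leq17\delta/16$, we have
\[
\lambda_l(z_l)\geq\frac78,\qquad\lambda_l(z_{l'})\leq\frac{4\delta^2}{\Delta^2}\leq\frac1{8m}\quad(l'\neq l).
\]
So the matrix $M$ with entries $M_{l'l}=\lambda_l(z_{l'})$ is within $1/4$ of the identity in the $\ell_1$ operator norm, and the norm of $M^{-1}$ is at most $4/3$. Using the columns of $M^{-1}$ as coefficients, we obtain real linear combinations $\varphi_1,\dots,\varphi_m$ of $\lambda_1,\dots,\lambda_m$ with $|\varphi_l|\leq4/3$, $\varphi_l(z_l)=1$, and $\varphi_l(z_{l'})=0$ for $l'\neq l$.

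The functions $\pi_l:=\varphi_l^2(2-\varphi_l^2)$ have the same values at $z_1,\dots,z_m$, and $0\leq\pi_l\leq1$ because $4/3<\sqrt2$. Define
\[
u:=\sum_{l=1}^m\frac{a_l}{|a_l|}\,\pi_l\prod_{l'\neq l}(1-\pi_{l'}),\qquad
Q:=g_j\,u\,\Big(1-\prod_{l=1}^m\frac{|z-z_l|^2}{4}\Big).
\]
We have $|u|\leq1$, since the moduli of its terms are some of the nonnegative terms in the expansion of $\prod_l[\pi_l+(1-\pi_l)]=1$. Moreover, $u$ is a polynomial of degree at most $4m\leq k$ in $\lambda_1,\dots,\lambda_m$. Multiplication by $g_j$ clears its denominators, so $g_ju\in\Tcal_{kh}$ and $Q\in\Tcal_{kh+m}\subset\Tcal_N$. By construction,
\[
Q(z_l)=\frac{a_l}{|a_l|}\,g_j(z_l),\qquad|Q(z)|<g_j(z)\quad\text{for }z\notin\{z_1,\dots,z_m\}.
\]
Thus $Q$ is a dual certificate. For every feasible $\mu$,
\[
\int g_j\dd|\mu|\geq\Big|\int\bar Q\dd\mu\Big|=\Big|\int\bar Q\dd\mu_\star\Big|=\int g_j\dd|\mu_\star| .
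\]
Equality forces $\mu$ to be supported on $\{z_1,\dots,z_m\}$, and then $\mu=\mu_\star$.
\end{proof}

With the smallest $r$ and $k$ allowed by \eqref{params}, the number of convex programs needed is
\[
O\Big(m^3\log\frac{4m}{\Delta}+\log\frac{\max_l|a_l|}{\min_l|a_l|}\Big),
\]
whatever the record length.

\section{Extension to the noisy case}\label{sec:noisy}

Suppose that $\|\wb\|\leq\eta$ for a known $\eta>0$, and put $\varepsilon:=2\eta\sqrt L$. In the ANM step, we replace the constraint by $\|\yb-\Fcal\mu\|\leq\eta$ and drop the stopping test. In the retuning step, we use the measure
\[
\tau_j:=|\mu_j|+\varepsilon\sigma .
\]
Call round $j$ \emph{settled} if $\Phi(\tau_j)\leq4\varepsilon\max_\Tbb K_{W_{j+1}}^k$. This condition can be checked while the iteration runs.

\begin{theorem}\label{thm:noisy}
Assume \eqref{params} and let $W_0=I$. All but at most $\log_2(1+\|\mu_\star\|/\varepsilon)$ rounds are settled. If round $j$ is settled, then each $z_l$ is within distance
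\[
2\left[\Big(\frac2\Delta\Big)^{m-1}\frac{4\varepsilon}{|a_l|}\right]^{1/(2kh)}
\]
of a notch of $W_{j+1}$.
\end{theorem}

\begin{proof}
The vector $\db:=\sbf-\Fcal\mu_j$ has norm at most $2\eta$. So the function $e(z):=\sum_td(t)z^{-t}$ is bounded by $\varepsilon$ on $\Tbb$. The measure $\mu:=\mu_j+e\,\sigma$ then satisfies $\Fcal\mu=\sbf$ and $|\mu|\leq\tau_j$. The second claim follows from Lemma~\ref{lem:notch}.

Write $\Phi_j=\Phi(\tau_j)$ and $K=K_{W_{j+1}}$. Every measure that $\Fcal$ maps to $\sbf$ is admissible in the ANM step. Hence Proposition~\ref{prop:key} gives
\[
\Phi_{j+1}\leq\int K^k\dd|\mu_{j+1}|+\varepsilon\int K^k\dd\sigma\leq\tfrac14\Phi_j+\varepsilon\max_\Tbb K^k .
\]
If round $j$ is not settled, this yields $\Phi_{j+1}\leq\Phi_j/2$. In every round $\Phi_{j+1}\leq\Phi_j$, because $\mu_j$ is admissible as well. Finally, $\Phi_0\leq r^k(\|\mu_\star\|+\varepsilon)$, while Jensen's inequality gives $\Phi_j\geq\varepsilon(\tr W_{j+1})^k\geq\varepsilon r^k$ for all $j$. This bounds the number of halvings.
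\end{proof}

\section{Two counterexamples}\label{sec:counter}

\subsection{A trap for the established reweighting}

With a parameter $\varepsilon>0$ and noiseless data, the RAM iteration of \citet{YangXie} is
\begin{equation}\label{RAM}
T_{j+1}\in\operatorname*{argmin}_T\ \tr\big[(T_j+\varepsilon I)^{-1}T\big]+\sbf^*T^\dagger\sbf .
\end{equation}
Here $T$ ranges over the positive semidefinite $L\times L$ Toeplitz matrices whose range contains $\sbf$. This is ANM with a gain proportional to $K_W^{1/2}$, where $r=L$ and $W=(T_j+\varepsilon I)^{-1}$. The estimated spectrum is read from a Carath\'eodory--Fej\'er decomposition
\begin{equation}\label{CF}
T_j=\sum_ld_l\,G_0(e^{i\phi_l})G_0(e^{i\phi_l})^*,\quad d_l>0,\qquad c_l:=d_l\,G_0(e^{i\phi_l})^*T_j^\dagger\sbf,
\end{equation}
which gives $\sbf=\sum_lc_lG_0(e^{i\phi_l})$. Recall that a singular positive semidefinite Toeplitz matrix has exactly one nonnegative representing measure, and that the number of its atoms equals the rank.

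\begin{proposition}\label{prop:RAM}
Let $N\geq2$ and $0<\omega<\pi/N$. Consider the signal
\[
s(t)=2\cos\omega t-\alpha,\qquad\alpha:=\frac{\sin(N\omega)\cot(\omega/2)}{N}>0,
\]
whose frequencies are $-\omega$, $0$ and $\omega$. The standard ANM has a unique solution $\mu_0$. Start \eqref{RAM} from a fixed positive multiple $T_0$ of $\int G_0G_0^*\dd|\mu_0|$. Then for each $\delta>0$ there is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, every decomposition \eqref{CF} of every iterate satisfies
\[
\sum_{|\phi_l|\leq\omega}|c_l|\leq\delta .
\]
\end{proposition}

\begin{proof}
\emph{The starting point.} Since $s(N)=s(-N)$, we can expand $\sbf$ in the $2N$ frequencies $\pi l/N$. The discrete Fourier transform of $2\cos\omega t$ has the coefficients
\[
\frac{(-1)^l\sin(N\omega)\sin\omega}{N\,[\cos(\pi l/N)-\cos\omega]},\qquad-N<l\leq N .
\]
The coefficient with $l=0$ equals $\alpha$ and cancels in $\sbf$. The others have the sign of $-\cos N\theta$ at $\theta=\pi l/N$. So $-\cos N\theta$ certifies that this expansion is optimal, and it confines every optimal measure to these $2N$ points. Hence $\mu_0$ is unique. It has $L-2$ atoms, all outside $[-\omega,\omega]$.

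\emph{Two invariants.} Let $b_j:=\sbf^*T_j^\dagger\sbf$ and $b:=\max\{b_0,L\}$. Optimizing over the scale of $T$ shows that the two terms of \eqref{RAM} are equal at $T_{j+1}$. Comparison with multiples of $T_j$ gives $2b_{j+1}\leq2\sqrt{Lb_j}$. Therefore both terms are at most $b$, which implies
\begin{equation}\label{inv1}
\sbf\sbf^*\leq bT_j,\qquad T_{j+1}\leq b\,(T_j+\varepsilon I).
\end{equation}
By concavity of $\log\det$, the quantity $\log\det(T_j+\varepsilon I)+b_j$ does not increase with $j$. Since $\rank T_0=L-2$, there is $C$ such that
\begin{equation}\label{inv2}
\det(T_j+\varepsilon I)\leq C\varepsilon^2\qquad\text{for all $j$ and all }\varepsilon\leq1 .
\end{equation}
Let $e_n(T)$ be the $n$-th elementary symmetric function of the eigenvalues of $T$, so that $\det(T+\varepsilon I)=\sum_ne_n(T)\varepsilon^{L-n}$. By \eqref{inv1} and \eqref{inv2}, every limit of iterates along a sequence $\varepsilon\to0$ belongs to the closed set
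\[
\Scal:=\{T\geq0\text{ Toeplitz}:\ \sbf\sbf^*\leq bT,\ \rank T\leq L-2,\ e_{L-2}(T)\leq C\}.
\]
Let $\Kcal$ consist of those $T\in\Scal$ that have no frequency in $[-\omega,\omega]$. Then $T_0\in\Kcal$.

\emph{The set $\Kcal$ is compact.} Decompose $T\in\Kcal$ as in \eqref{CF}. Put $p(z):=\prod_l(z-e^{i\phi_l})$ and $q(z):=(z-1)(z-e^{i\omega})(z-e^{-i\omega})$. The two expansions of $\sbf$ have disjoint supports, so their difference is a nontrivial linear relation among at most $L+1$ vectors $G_0(z)$. Hence $T$ has exactly $L-2$ atoms, and the coefficients of the relation are $\kappa z^N/(pq)'(z)$ for some $\kappa\neq0$. Comparing their moduli at the three true frequencies gives
\[
\prod_l\Big(1-\frac{\sin^2(\omega/2)}{\sin^2(\phi_l/2)}\Big)=\frac{|p(e^{i\omega})p(e^{-i\omega})|}{|p(1)|^2}=\frac{\alpha^2|q'(1)|^2}{|q'(e^{i\omega})|^2}.
\]
All factors on the left lie in $(0,1)$, and the right-hand side is a positive constant. So the $\phi_l$ keep a fixed distance from $[-\omega,\omega]$, and $|\kappa|=\alpha|p(1)q'(1)|$ is bounded away from zero. From $\sum_l|c_l|^2/d_l=\sbf^*T^\dagger\sbf\leq b$ we then obtain
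\[
d_l\geq\gamma\,|p'(e^{i\phi_l})|^{-2},
\]
with $\gamma>0$ independent of $T$. Let $V:=\prod_{l<l'}|e^{i\phi_l}-e^{i\phi_{l'}}|$, so that $\prod_l|p'(e^{i\phi_l})|=V^2$. The leading principal minor of $T$ of order $L-2$ equals $V^2\prod_ld_l$. Therefore
\[
C\geq e_{L-2}(T)\geq V^2\prod_ld_l\geq\gamma^{L-2}V^{-2}.
\]
Thus the $\phi_l$ are uniformly separated, and the $d_l$ are bounded above and away from zero. This proves compactness.

\emph{The set $\Kcal$ is isolated in $\Scal$.} If positive semidefinite Toeplitz matrices converge to $T\in\Kcal$, then any nonnegative measures representing them converge weakly to the unique measure of $T$. The latter has $L-2$ atoms outside $[-\omega,\omega]$. If the matrices belong to $\Scal$, they have at most $L-2$ atoms, so eventually they belong to $\Kcal$. By compactness, there is $\rho_0>0$ such that no point of $\Scal\setminus\Kcal$ is within distance $\rho_0$ of $\Kcal$.

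\emph{The iterates cannot escape.} Fix $0<\rho\leq\rho_0$. We claim that for small $\varepsilon$ all iterates are within $\rho$ of $\Kcal$. Otherwise, along some sequence $\varepsilon\to0$, there are consecutive iterates of which the first is within $\rho$ of $\Kcal$ and the second is not. Both are bounded by \eqref{inv1}. Passing to limits $T,T'\in\Scal$, we get $T\in\Kcal$, $T'\notin\Kcal$ and $T'\leq bT$. The last inequality puts the range of $T'$ inside that of $T$, so every frequency of $T'$ is a frequency of $T$. Hence $T'\in\Kcal$, a contradiction.

By the weak convergence noted above and the compactness of $\Kcal$, we can choose $\rho$ so that every matrix within $\rho$ of $\Kcal$ has $\sum_{|\phi_l|\leq\omega}d_l\leq\delta^2/b$ in each of its decompositions. The claim follows from $\sum_l|c_l|^2/d_l\leq b$ and the Cauchy--Schwarz inequality.
\end{proof}

RAM thus misses all three lines, however long it runs. When $N$ is large enough for \eqref{params} to hold with $m=3$, Theorem~\ref{thm:exact} recovers the same signal for every $\omega$.

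\begin{remark}
Proposition~\ref{prop:RAM} concerns a constant $\varepsilon$. In practice $\varepsilon$ is often decreased gradually from a large value, and we make no claim about such schedules.
\end{remark}

\subsection{False local minimizers for short records}

\begin{proposition}\label{prop:short}
There is an absolute constant $C_1$ with the following property. If $C_1\sqrt L\log L\leq m<r$ and $kh\leq N$, then for some sum of $m$ cisoids, $\Phi(|\cdot|)$ has a local minimizer $\mu\neq\mu_\star$ on the feasible set, with respect to the total variation norm.
\end{proposition}

\begin{proof}
Let $\eb$ be the unit impulse at $t=-N$. Since $\eb=\Fcal(z^N\sigma)$, we have $\|\eb\|_{K_I^k}\leq r^k$. For any $W$, the polynomial $f=z^{-N}c^k(\chi^\sharp)^{2k}$ built from \eqref{factor} lies in $\Tcal_N$ and has modulus $K_W^k$. Its integral against any measure representing $\eb$ is $c^k$. Hence $\|\eb\|_{K_W^k}\geq c^k$.

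Let $W=I+X$ with $\det W=1$ and $\|X\|_F=\beta:=1/(8kr^2)$. Put $x:=\psib^*X\psib/r$, so that $K_W=r(1+x)$ and $|x|\leq\beta$. Expanding $\log\det(I+X)=0$ in the eigenvalues of $X$ gives $\beta^2/2-\beta^3/3\leq\tr X\leq\beta^2$. The Fourier coefficients of $rx$ are the sums along the diagonals of $X$, and each diagonal other than the main one has at most $r-1$ entries. So $\int x^2\dd\sigma\leq[\beta^4+(r-1)\beta^2]/r^2$, and
\[
\log\frac cr\geq\int\Big(x-\frac{x^2}2-|x|^3\Big)\dd\sigma\geq\frac{\beta^2}{2r^2}-2\beta^3\geq\frac{\beta^2}{4r^2}\geq\frac1{256L^6},
\]
where the last step uses $kr\leq L$. Also $K_W^k\leq2r^k$.

Next we approximate $\eb$ by cisoids. Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$. The polynomial
\[
t\mapsto\mathsf T_d\Big(\frac{1-t}N\Big)\Big/\mathsf T_d\Big(1+\frac1N\Big)
\]
equals one at $t=-N$, and its modulus is at most $2(1+2/\sqrt L)^{-d}$ at the other sampling times. A polynomial of degree $d$ is a limit of sums of $d+1$ cisoids, as divided differences of $e^{i\theta t}$ at $\theta=0$ show. Taking $d=m-1$ and $C_1$ large, we find a sum $\sbf$ of $m$ cisoids with $\|\sbf-\eb\|\leq\delta:=10^{-3}L^{-6}$.

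Every vector $\db$ is represented by a density of $L^2(\sigma)$ norm $\|\db\|$, so $\|\db\|_g\leq\|\db\|\max g$. Consequently, for all $W$ as above,
\[
\|\sbf\|_{K_W^k}\geq r^k\Big(1+\frac1{256L^6}-2\delta\Big)>r^k(1+\delta)\geq\|\sbf\|_{K_I^k}.
\]
So the continuous function $W\mapsto\|\sbf\|_{K_W^k}$ has a local minimizer $\hat W$ on $\{\det W=1\}$. Let $\mu$ solve ANM with gain $K_{\hat W}^k$. For $W$ near $\hat W$ with $\det W=1$,
\[
\int K_W^k\dd|\mu|\geq\|\sbf\|_{K_W^k}\geq\|\sbf\|_{K_{\hat W}^k}=\int K_{\hat W}^k\dd|\mu| .
\]
By homogeneity and convexity, $\hat W$ is the minimizer in \eqref{Phi} for $\tau=|\mu|$. Thus $\Phi(|\mu|)>0=\Phi(|\mu_\star|)$.

Finally, let feasible measures $\mu'$ tend to $\mu$. Their minimizers $W'$ stay bounded by \eqref{coercive}, and they tend to $\hat W$ by the uniqueness in Lemma~\ref{lem:lewis}. So eventually $\Phi(|\mu'|)\geq\|\sbf\|_{K_{W'}^k}\geq\Phi(|\mu|)$.
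\end{proof}

\section{Concluding remarks}\label{sec:concl}

We have shown that ANM has no resolution limit once the G-filter is optimized together with the spectrum. The joint problem is nonconvex, yet the true spectrum is its only local minimizer, and alternating minimization locates the frequencies from any starting point at a geometric rate. The form of the reweighting matters, as the trap for RAM shows.

The guarantees have a price. The record must be much longer than the $2m$ noiseless samples that Prony's method needs, the gains have a very large dynamic range, and the exponent in Theorem~\ref{thm:noisy} is small. The following questions are left open.
\begin{enumerate}
\item The true order of the record length required by \eqref{joint}. Up to logarithms, it lies between $m^2$ and $m^3$.
\item The case $k=1$, in which $\Phi(\tau)=r\,(\det\int\psib\psib^*\dd\tau)^{1/r}$. Is it free of false local minimizers when $r$ is large in terms of $m$?
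\item Whether the iteration always stops by itself, without the gain \eqref{readout}.
\item A retuning rule with optimal sensitivity to noise, and an extension to incomplete records.
\end{enumerate}

\appendix
\section{Auxiliary lemma}

We use four classical facts.
\begin{enumerate}
\item[(a)] A Blaschke product of degree $h$ has no critical point on $\Tbb$. It has $h-1$ critical points in $\Dbb$, counted with multiplicity, and its other critical points are their reflections in $\Tbb$ \citep{Garcia2018}.
\item[(b)] For each integer $\ell\geq1$ there is a polynomial $p$ of degree at most $\ell$ with $p(0)=1$, $p(1)=0$ and $\max_\Tbb|p|\leq e^{2/\ell}$ \citep{Halasz1983,LSV1979}.
\item[(c)] Let $\zeta$ be holomorphic and injective on the open disc of center $\lambda$ and radius $\varrho$. Its image contains the open disc of center $\zeta(\lambda)$ and radius $\varrho|\zeta'(\lambda)|/4$. Moreover,
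\[
|\zeta(\lambda')-\zeta(\lambda)|\geq\frac{|\zeta'(\lambda)|\,|\lambda'-\lambda|}{(1+|\lambda'-\lambda|/\varrho)^2}
\]
for $\lambda'$ in the disc. These are Koebe's theorems \citep[Ch.~1]{Pommerenke}.
\item[(d)] The Fej\'er--Korovkin kernel $\Lambda(\lambda)=\sum_{|t|\leq n}\Lambda_t\lambda^t$ is the multiple of $\big|\sum_{t=0}^n\lambda^t\sin\frac{(t+1)\pi}{n+2}\big|^2$ with $\Lambda_0=1$. It has $\Lambda_1=\cos\frac\pi{n+2}$, so the Cauchy--Schwarz inequality gives $\int|1-\lambda|\Lambda(\lambda)\dd\sigma(\lambda)\leq\pi/(n+2)$.
\end{enumerate}

\begin{lemma}\label{lem:aux}
Let $B$ be a Blaschke product of degree $h=r-1\geq1$, and let $z_1,\dots,z_m\in\Tbb$ with $1\leq m\leq r$. For every analytic $v$ with $|v|\leq1$ on $\Tbb$, there is an analytic $F$ such that
\begin{enumerate}
\item[(i)] $|F|\leq4$ on $\Tbb$,
\item[(ii)] $F(z_l)=0$ for $l=1,\dots,m$,
\item[(iii)] $(F-v)/B$ is analytic,
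\item[(iv)] $B^d\bar F$ is analytic for $d=456r^2+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The statement is invariant under composition with an automorphism of $\Dbb$. So we may assume $B(0)=0$, and then $B(\infty)=\infty$. Write $B=\chi/\chi^\sharp$, where $\chi$ has degree $h$ and all its zeros in $\Dbb$. Let $\Mcal:=\{q/\chi^\sharp:\deg q<h\}$. For $\varphi\in\Mcal$, both $\varphi$ and $B\bar\varphi$ are analytic.

\emph{Interpolation on the level sets of $B$.} Choose $R>1$ so that $v$ and $B$ are holomorphic in a neighborhood of $\{|\xi|\leq R\}$. Then $|B|>1$ on $|\xi|=R$. For $|z|<R$ and $|\lambda|\leq1$, define
\[
H(z,\lambda):=\frac1{2\pi i}\oint_{|\xi|=R}\frac{B(z)-B(\xi)}{z-\xi}\,\frac{v(\xi)}{B(\xi)-\lambda}\dd\xi=\sum_{t\geq0}\lambda^tv_t(z).
\]
The series converges uniformly for $z,\lambda\in\overline\Dbb$. The divided difference belongs to $\Mcal$ as a function of $z$, so each $v_t\in\Mcal$. By Cauchy's formula,
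\begin{equation}\label{v0}
v_0(z)=v(z)-\frac{B(z)}{2\pi i}\oint_{|\xi|=R}\frac{v(\xi)}{B(\xi)(\xi-z)}\dd\xi,
\end{equation}
so $(v_0-v)/B$ is analytic. For $\lambda\in\Tbb$, the equation $B(\zeta)=\lambda$ has $h$ simple roots $\zeta_1,\dots,\zeta_h\in\Tbb$, and the residue theorem gives
\begin{equation}\label{lagrange}
H(z,\lambda)=\sum_{l=1}^hv(\zeta_l)\,\frac{B(z)-\lambda}{B'(\zeta_l)(z-\zeta_l)} .
\end{equation}
The $l$-th fraction is understood to be one at $z=\zeta_l$.

\emph{A bound away from the critical values.} Let $Z\subset\Tbb$ consist of the points $B(z_l)$ and of the points $\gamma/|\gamma|$, where $\gamma$ runs over the critical values of $B$ other than $0$ and $\infty$. Reflected critical values give the same point, so $|Z|\leq m+h-1\leq2r$ by (a).

For $\lambda\in\Tbb\setminus Z$, put $\varrho:=\dist(\lambda,Z)/2\leq1$. Let $U$ be the open disc of center $\lambda$ and radius $\varrho$. The point of $\Tbb$ nearest to $\gamma$ is $\gamma/|\gamma|$, which gives $|\lambda-\gamma/|\gamma||\leq2|\lambda-\gamma|$. Also $0,\infty\notin U$. Hence $U$ contains no critical value. It follows that $B$ has $h$ holomorphic injective inverse branches on $U$. Their images are disjoint and do not contain $\infty$. The $l$-th branch sends $\lambda$ to $\zeta_l$ with derivative $1/B'(\zeta_l)$.

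Fix $z\in\Tbb$ and put $x:=|B(z)-\lambda|/\varrho$. If $z$ is not in the image of the $l$-th branch, the first part of (c) bounds the modulus of the $l$-th fraction in \eqref{lagrange} by $4x$. At most one image contains $z$. In that case $x<1$, and the second part of (c) with $\lambda'=B(z)$ bounds the corresponding fraction by $(1+x)^2\leq1+4x$. Therefore
\begin{equation}\label{lebesgue}
|H(z,\lambda)|\leq1+4h\,\frac{|B(z)-\lambda|}{\varrho}.
\end{equation}

\emph{Damping near $Z$.} Take $p$ from (b) with $\ell=8r$, and put $P(\lambda):=\prod_{\zeta\in Z}p(\bar\zeta\lambda)$. Then $P(0)=1$, $P$ vanishes on $Z$, and $\deg P\leq16r^2$. Bernstein's inequality gives $|p(\bar\zeta\lambda)|\leq\ell e^{2/\ell}|\lambda-\zeta|$ on $\Tbb$. Applying this to the point of $Z$ nearest to $\lambda$, we obtain
\[
|P(\lambda)|\leq\sqrt e\,\min\{1,\,16r\varrho\}.
\]
Together with \eqref{lebesgue}, this yields
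\begin{equation}\label{PH}
|P(\lambda)H(z,\lambda)|\leq\sqrt e\,\big(1+64r^2|B(z)-\lambda|\big),\qquad z,\lambda\in\Tbb .
\end{equation}

\emph{Averaging over $\lambda$.} Write $P(\lambda)H(z,\lambda)=\sum_{t\geq0}\lambda^t\tilde v_t(z)$. Then $\tilde v_t\in\Mcal$ and $\tilde v_0=v_0$. Take $\Lambda$ from (d) with $n=440r^2$, and define on $\Tbb$
\begin{align*}
F(z)&:=P(B(z))\int\Lambda\big(B(z)\bar\lambda\big)\,P(\lambda)H(z,\lambda)\dd\sigma(\lambda)\\
&\phantom{:}=P(B(z))\sum_{t=0}^n\Lambda_t\,B(z)^t\,\tilde v_t(z).
\end{align*}
The first expression, \eqref{PH} and (d) give $|F|\leq e\,(1+64\pi/440)<4$, which is (i). Property (ii) holds because $B(z_l)\in Z$. The second expression shows that
\[
F=v_0+\sum_{t=1}^{456r^2}B^t\varphi_t\qquad\text{with }\varphi_t\in\Mcal .
\]
So $F$ is analytic and satisfies (iv), and (iii) follows from \eqref{v0}.
\end{proof}

\end{document}
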